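# Total Error in Tri-Hierarchical Drone Swarms: A Counterexample and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Bychkov's *Bounded Total Error Theorem* concerns a swarm that combines Hebbian plasticity, multi-agent reinforcement learning (MARL) and meta-learning. It asserts that, under a set of contracts, the suboptimality of the swarm never exceeds an explicit constant $\bar\epsilon$. We set out to simplify its proof. **No proof at full strength is possible, because the theorem is false as stated.**

We establish three results. The *Failure Theorem* gives a system that satisfies every hypothesis, starts at a global optimum and converges to the worst possible return, with $\bar\epsilon$ as small as desired. The *Corrected Total Error Theorem* restores the missing term, which is the optimization residual of the coordinator, and corrects the horizon factor. Its proof consists of two elementary lemmas and a triangle inequality. The *Uniform Tracking Theorem* gives a bound for all times under an additional concavity assumption.

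With the numerical parameters of the original paper and the discounted return, the error in our example tends to 200, against claimed bounds of at most 129.3.

## 1. Introduction

### 1.1. Context and Motivation

In the architecture of [1], each agent changes its weights by a fast Hebbian rule. A slower coordinator reads embeddings of these weights and improves its policy by projected gradient ascent. A still slower meta-learner tunes the Hebbian rule. Theorem 1 of [1] bounds the gap between optimal and actual coordination quality by

$$\bar\epsilon=\epsilon_{\rm Hebb}+\epsilon_{\rm coord}+\epsilon_{\rm meta}.$$

Such a bound would let a designer certify a swarm from step sizes, Lipschitz constants and encoder accuracy.

### 1.2. The Problem of Passing from Drift to Suboptimality

Each term of $\bar\epsilon$ estimates how much a small perturbation *changes* the return. The theorem, however, concerns the *distance from the optimum*. Its hypotheses neither place the system near an optimum nor ensure that the coordinator recovers what drift has cost. Small losses can therefore add up over many cycles, even when the weights stay bounded.

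### 1.3. Existing Results and Their Limitations

The only argument for the theorem known to us is the one in [1]. It uses six lemmas, the Performance Difference Lemma and a three-part splitting of the error. Two steps fail.

(a) The splitting never compares the current policy with an optimal one.

(b) The finite-horizon estimate [1, Lemma 6] overlooks that different policies visit different states.

### 1.4. Contributions

1. **Theorem 1** disproves the claimed bound, even for an optimal initial state and an exact encoder.
2. **Theorem 2** proves the safety assertion of [1] and a two-sided corrected bound. It needs no separate Hebbian or meta-learning term.
3. **Theorem 3** proves a bound uniform in time when the coordinator's objective is smooth and strongly concave.

Theorems 2 and 3 are replacements for the original statement, and their additional hypotheses are stated explicitly.

## 2. Related Work

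### 2.1. Contract-Based Swarm Learning

The model, the contracts and the Lipschitz chain from weights to policies are due to Bychkov [1]. The companion paper [2] defines the quantities appearing in the two meta-learning contracts. We keep this framework and use the chain once, for a whole MARL cycle.

### 2.2. Perturbation Bounds for Policies

Lemma 2 below is a standard relative of the simulation lemma [3], and its proof by coupling follows the idea used by Schulman et al. [4]. Ross and Bagnell [5] showed that a per-step policy error can have a cost quadratic in the horizon, and Lobel and Parr [6] gave a tight simulation lemma. Our Remark 1 applies this known effect to the constant in [1].

### 2.3. Time-Varying Optimization

Tracking bounds of the form "drift divided by contraction rate" are well established; see [7], [8] and [9, Theorem 12]. Theorem 3 applies that method to the swarm model. Its one-step estimate is the usual comparison argument for gradient steps [10]. We claim no novelty for these tools and include their proofs.

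## 3. Formal Framework

This section restates the setting of [1] and the statement under examination. All norms are Euclidean.

### 3.1. System Model

Agent $i\in\{1,\dots,N\}$ has plastic weights $w_i\in\mathbb R^d$. The coordinator receives

$$z(w)=\Gamma(\phi(w_1),\dots,\phi(w_N)),$$

where $\phi$ is the encoder and the aggregator $\Gamma$ is $L_{\rm GNN}$-Lipschitz. The ideal encoder $\phi^*$ gives the ideal input $z^*(w)$. The policy $\pi_\vartheta(\cdot\mid s,z)$ has coordination quality $J(\vartheta,z)$. The meta-parameters $\theta$ act through the Hebbian rule.

**Definition 1 (Total Suboptimality).** With $J^*$ the quality under optimal parameters at all three levels,

$$\epsilon_{\rm total}(t)=J^*-J\bigl(\vartheta(t),z(w(t))\bigr).$$

### 3.2. Timescales and Level Dynamics

The levels have periods $\tau_1\ll\tau_2\ll\tau_3$ and rates $\eta_1\gg\eta_2\gg\eta_3$. The ratio $n_{12}=\tau_2/\tau_1$ is an integer.

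**Level 1.** At every tick of length $\tau_1$,

$$w_i\leftarrow w_i+c\,\eta_1\sigma(M_i)(u_i+\delta w_i),\qquad u_i=\alpha\,x_{\rm pre}\odot x_{\rm post}+\beta x_{\rm pre}+\gamma_{\rm H}x_{\rm post}.\tag{1}$$

Here $\sigma$ is a nonnegative increasing sigmoid. The clamping factor $c\in(0,1]$ is the largest for which the step has norm at most $\Delta_{\rm NP}$. Put

$$A=|\alpha|+|\beta|+|\gamma_{\rm H}|,\qquad \bar\sigma=\sigma(M_{\max}),\qquad W_{\max}=A/|\delta|+1,$$

$$\bar\Delta_1=\min\{\Delta_{\rm NP},\ \eta_1\bar\sigma(A+|\delta|W_{\max})\}.$$

**Level 2.** Write $t_k=t_0+k\tau_2$ and $z_k=z(w(t_k))$. On $[t_k,t_{k+1})$ the policy parameter is $\vartheta_k$, and

$$\vartheta_{k+1}=\operatorname{Proj}_\Theta\bigl(\vartheta_k+\eta_2\nabla_\vartheta J(\vartheta_k,z_k)\bigr).\tag{2}$$

**Level 3.** With period $\tau_3$, $\theta\leftarrow\theta-\eta_3\nabla_\theta\mathcal L_{\rm meta}$. If this changes the coefficients in (1), conditions on them apply to every rule used, and $W_{\max}$ and $\bar\Delta_1$ denote suprema over those rules.

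### 3.3. Contract System

- **(C1)** Each weight step has norm at most $\Delta_{\rm NP}$.
- **(C2)** Safety outputs on dangerous inputs keep their initial values.
- **(C3)** The policy changes by at most $\Delta_\pi$ in total variation per MARL cycle.
- **(C4)** $\|z(w)-z^*(w)\|\le\epsilon_{\rm GNN}$ whenever all $\|w_i\|\le W_{\max}$.
- **(C5)** $T_{\rm adapt}\le T_{\rm critical}$.
- **(C6)** The expected number $K_{\rm inner}$ of inner adaptation steps is nonincreasing.

In (C5), $T_{\rm adapt}=K_{\rm inner}T_{\rm DT}+T_{\rm deploy}$ is computation time plus deployment time [2, Section III.D].

Contract (C4) is stated in [1] for the encoder and applied there to the aggregated input. We follow the application. If it is imposed per agent, replace $\epsilon_{\rm GNN}$ by $L_{\rm GNN}\sqrt N\epsilon_{\rm GNN}$ throughout Theorem 2. Our counterexamples satisfy both versions.

### 3.4. Assumptions

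- **(A1)** $\phi$ is $L_\phi$-Lipschitz.
- **(A2)** At each state, $\pi_\vartheta$ is $L_\pi$-Lipschitz in its input $z$, in total variation.
- **(A3)** $\delta<0$.
- **(A4)** $\|x_{\rm pre}\|,\|x_{\rm post}\|\le1$.
- **(A5)** $|M_i|\le M_{\max}$.
- **(A6)** $\nabla_\theta\mathcal L_{\rm meta}$ is $L_{\mathcal L}$-Lipschitz.
- **(A7)** $\eta_1<\bar\eta_1:=|\delta|/(2A^2\bar\sigma^2)$.
- **(A8)** There is a fixed reference Markov decision process (MDP), with $|R|\le R_{\max}$, such that
$$|J(\vartheta,z)-J(\vartheta,z')|\le\bigl|J^{\rm ref}(\pi_\vartheta(\cdot\mid\cdot,z))-J^{\rm ref}(\pi_\vartheta(\cdot\mid\cdot,z'))\bigr|.$$

Here $J^{\rm ref}(\pi)=\mathbb E_\pi\sum_{0\le j<H}\gamma^jR(s_j,a_j)$ with $0<\gamma<1$. The argument in [1] uses both $H=\infty$ and

$$H=H_{\rm eff}:=\min\{(1-\gamma)^{-1},\ \tau_3/\tau_2,\ H_{\rm mission}\}.$$

We allow any $H\in\{1,2,\dots,\infty\}$ and write $h=\sum_{0\le j<H}\gamma^j$.

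### 3.5. The Original Statement

Put $D=L_{\rm GNN}\sqrt N L_\phi n_{12}\bar\Delta_1$. The three terms of $\bar\epsilon$ are

$$\epsilon_{\rm Hebb}=\frac{2L_\pi L_\phi\Delta_{\rm NP}\|\nabla V\|_\infty}{1-\gamma},\qquad \epsilon_{\rm coord}=2H_{\rm eff}R_{\max}L_\pi(D+\epsilon_{\rm GNN}),$$

$$\epsilon_{\rm meta}=2H_{\rm eff}R_{\max}L_\pi L_\phi L_{H\to\Delta w}L_{\theta\to H}\,\eta_3G_{\max}\frac{\tau_3}{\tau_1}.$$

The constant $G_{\max}$ bounds the meta-gradient. The Lipschitz constants $L_{\theta\to H}$ and $L_{H\to\Delta w}$ describe how $\theta$ affects the rule and how the rule affects the weights. The value-sensitivity constant $\|\nabla V\|_\infty$ is set to 1 in [1, Section 5.2].

**Claim ([1, Theorem 1]).** Assume (A1)–(A8), (C1)–(C6) and the following:

- **(S1)** $\delta<0$ and $|\eta_1|\le\bar\eta_1$;
- **(S2)** $\tau_1/\tau_2\le\rho_{12}$ and $\tau_2/\tau_3\le\rho_{23}$;
- **(S3)** $L_\pi L_\phi\Delta_{\rm NP}\le\epsilon^*_{\rm coord}$;
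- **(S4)** $\eta_3L_{\mathcal L}\le\epsilon^*_{\rm meta}$;
- **(S5)** the contracts hold at $t_0$.

Then **(G1)** safety outputs on dangerous inputs keep their initial values, and **(G3)** $\epsilon_{\rm total}(t)\le\bar\epsilon$ for all $t\ge t_0$.

The thresholds in (C3), (C5) and (S2)–(S4) receive no values in [1] and do not enter $\bar\epsilon$.

## 4. Main Results

We first prove two lemmas, then give the counterexample, and then the two positive results. The counterexample does not depend on the lemmas.

### 4.1. Auxiliary Lemmas

In the positive results we replace (A7) by

**(W)** $\|w_i(t_0)\|\le W_{\max}$ for all $i$, and $\eta_1\bar\sigma|\delta|\le1$.

The first part is implicit in [1, Lemma 1]. The second follows from (A7) whenever $\delta^2\le2\bar\sigma A^2$, which holds for the parameters of [1].

**Lemma 1 (Weights and Steps).** Under (A3)–(A5) and (W), $\|w_i(t)\|\le W_{\max}$ for all $t\ge t_0$, and every step has norm at most $\bar\Delta_1$.

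*Proof.* By (A4), $\|u_i\|\le A$. With $\lambda=c\eta_1\sigma(M_i)|\delta|\in[0,1]$, update (1) reads

$$w_i\leftarrow(1-\lambda)w_i+\lambda\,u_i/|\delta|.$$

By induction, this is a convex combination of two points in the ball of radius $W_{\max}$. The step therefore has norm at most $\eta_1\bar\sigma(A+|\delta|W_{\max})$. Clamping also bounds it by $\Delta_{\rm NP}$. ∎

**Lemma 2 (Return Sensitivity).** If $\pi$ and $\pi'$ are within total variation $\epsilon$ at every state, then $|J^{\rm ref}(\pi)-J^{\rm ref}(\pi')|\le\Lambda\epsilon$, where

$$\Lambda=\begin{cases}2R_{\max}h&\text{if transitions do not depend on actions},\\[2pt] 2R_{\max}\sum_{0\le j<H}(j+1)\gamma^j&\text{otherwise.}\end{cases}$$

*Proof.* Run both policies from the same initial state. Whenever the states agree, couple the actions so that they differ with probability at most $\epsilon$. If the actions also agree, use the same transition. By a union bound, the state–action pairs at step $j$ differ with probability at most $(j+1)\epsilon$. If transitions ignore actions, the states can be kept equal throughout, and this probability is at most $\epsilon$. A disagreement at step $j$ changes the discounted reward at that step by at most $2R_{\max}\gamma^j$. Sum over $j$. ∎

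### 4.2. Theorem 1: Failure of the Original Bound

We use the parameters of [1, Section 5], with five of them multiplied by a scale $\xi\in(0,1]$. The original values correspond to $\xi=1$.

| Parameters | Values |
|---|---|
| $\eta_1,\eta_2,\eta_3$ | $10^{-3}\xi,\ 10^{-4}\xi,\ 10^{-5}\xi$ |
| $\Delta_{\rm NP},\epsilon_{\rm GNN}$ | $10^{-4}\xi,\ 0.05\xi$ |
| $\tau_1,\tau_2,\tau_3$ | 0.02 s, 2 s, 20 s |
| $\alpha,\beta,\gamma_{\rm H},\delta,\bar\sigma$ | $0.5,\ 0.1,\ 0.1,\ -0.01,\ 1.5$ |
| $L_\phi,L_\pi,L_{\rm GNN},L_{\theta\to H},L_{H\to\Delta w}$ | $5,\ 3,\ 4,\ 2,\ 1$ |
| $\gamma,H_{\rm eff},R_{\max},G_{\max}$ | $0.99,\ 10,\ 1,\ 1$ |

Substitution gives $\bar\Delta_1=10^{-4}\xi$ and

$$\bar\epsilon=0.3\xi+(12\sqrt N+3)\xi+6\xi=(12\sqrt N+9.3)\xi.\tag{3}$$

A different finite value of $\|\nabla V\|_\infty$ would change only the number 9.3.

**Theorem 1 (Failure).** For every $N$, every horizon $H$ and every $\xi\in(0,1]$, there is a system with these parameters that satisfies all hypotheses of the Claim and has

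$$\epsilon_{\rm total}(t_0+j\tau_1)=2h\bigl(1-(1-\kappa)^j\bigr),\qquad\kappa=1.5\cdot10^{-5}\xi.\tag{4}$$

Hence (G3) fails whenever $(12\sqrt N+9.3)\xi<2h$, and in particular for all sufficiently small $\xi$.

The idea is that the stabilizing decay $\delta<0$ slowly erases a weight on which the policy relies.

*Proof.*

**Step 1: Construction.** The MDP has one state and two team actions $a=\pm1$, with reward $a$. Let $J$ be its return over horizon $H$.

Each agent has one plastic weight, with $w_i(t_0)=1$, zero activations and $M_i=M_{\max}$. Safety outputs do not depend on this weight. Let $\phi(w)=\phi^*(w)=w$, and let $\Gamma$ be the mean of its arguments, clipped to $[0,1]$.

For $\vartheta\in\Theta=[0,1]$, the policy chooses $+1$ with probability

$$p(\vartheta,z)=z\vartheta^2+(1-\vartheta)^2\in[0,1].$$

Thus $J=h(2p-1)$. Since $p(0,z)=1$, we have $J^*=h$. Start at $\vartheta_0=1$.

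Level 3 tunes $\theta=\alpha$. Its loss is $-J$ evaluated after $K_{\rm inner}=5$ Hebbian steps.

**Step 2: Trajectory.** The coefficient $\alpha$ multiplies zero, so the meta-gradient vanishes and $\theta$ stays fixed. Since $\eta_1\bar\sigma|\delta|=\kappa<\Delta_{\rm NP}$, clamping is inactive on $[0,1]$, and (1) multiplies each weight by $1-\kappa$. After $j$ ticks, $z=(1-\kappa)^j$.

We have $\partial_\vartheta J(1,z)=4hz>0$, so (2) keeps $\vartheta_k=1$ for all $k$. The error is therefore $h-h(2z-1)=2h(1-z)$, which is (4).

**Step 3: Hypotheses.**

- The maps $\phi$, $\Gamma$ and $p(\vartheta,\cdot)$ are 1-Lipschitz, which gives (A1) and (A2).
- (A3)–(A5) hold by construction. The meta-loss is constant in $\theta$, which gives (A6) and (S4) with $L_{\mathcal L}=0$.
- We have $\bar\eta_1=0.01/(2\cdot0.49\cdot2.25)>4\cdot10^{-3}>\eta_1$, which gives (A7) and (S1).
- (A8) holds with equality, with the MDP as its own reference.
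- Steps are at most $\kappa$, safety outputs are fixed and the encoder is exact. This gives (C1), (C2) and (C4).
- The policy moves by at most $100\kappa=1.5\cdot10^{-3}\xi$ per cycle, and $L_\pi L_\phi\Delta_{\rm NP}$ equals the same number. So (C3) and (S3) hold with this threshold, and with any prescribed positive thresholds once $\xi$ is small.
- $K_{\rm inner}$ is constant, which gives (C6). With the timings of [2], $T_{\rm adapt}=5\cdot0.5+2=4.5$ s and $T_{\rm critical}=10$ s, which gives (C5).
- The periods are those of [1], so (S2) holds as it does there. The contracts hold at all times, which gives (S5).

The tabulated Lipschitz constants and $G_{\max}$ are upper bounds for the true ones. Using the true values would only decrease $\bar\epsilon$. ∎

The value $J^*$ is attainable for every $z$. Redefining $J^*$ as the optimum for the *current* embeddings therefore does not rescue the Claim.

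The example also contradicts the conclusion $\limsup_t\epsilon_{\rm total}(t)\le\bar\epsilon$ of [1, Theorem 4]. The additional margin conditions of that theorem hold here, because no value of $\theta$ violates a contract.

### 4.3. Theorem 2: Corrected Total Error

The term absent from the Claim is the following.

**Definition 2 (Optimization Residual).** The residual of cycle $k$ is

$$r_k=J^*-J\bigl(\vartheta_k,z^*(w(t_k))\bigr).$$

It is the error that would remain during the cycle if the weights were frozen and the encoder were exact.

**Theorem 2 (Corrected Total Error).** Assume (A1)–(A5), (A8), (W), (C1), (C2) and (C4). Then (G1) holds, and for $t_k\le t<t_{k+1}$,

$$|\epsilon_{\rm total}(t)-r_k|\le\Lambda L_\pi(D+\epsilon_{\rm GNN}).\tag{5}$$

*Proof.* Assertion (G1) is contract (C2). By (A8), Lemma 2 and (A2),

$$|J(\vartheta,z)-J(\vartheta,z')|\le\Lambda L_\pi\|z-z'\|.\tag{6}$$

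By Lemma 1, each of the $N$ weight vectors moves by at most $n_{12}\bar\Delta_1$ during a cycle. Since $\phi$ and $\Gamma$ are Lipschitz,

$$\|z(w(t))-z_k\|\le D\qquad(t_k\le t\le t_{k+1}).\tag{7}$$

Lemma 1 also allows us to apply (C4) at $w(t_k)$, so $\|z(w(t))-z^*(w(t_k))\|\le D+\epsilon_{\rm GNN}$. Insert this into (6) with $\vartheta=\vartheta_k$. ∎

Estimate (7) counts every tick of the cycle, whichever rule Level 3 has selected. This is why separate Hebbian and meta-learning terms are unnecessary.

**Corollary 2.1 (Recovering the Original Constant).** Suppose also that the reference transitions do not depend on actions and that $h\le H_{\rm eff}$. Then (G3) holds if $\sup_kr_k\le\epsilon_{\rm Hebb}+\epsilon_{\rm meta}$. Conversely, (G3) implies $\sup_kr_k\le\bar\epsilon+\epsilon_{\rm coord}$.

*Proof.* Here $\Lambda\le2H_{\rm eff}R_{\max}$, so the right side of (5) is at most $\epsilon_{\rm coord}$. ∎

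**Remark 1 (Both Values of $\Lambda$ Are Sharp).** Modify the example of Theorem 1 by taking $\phi^*\equiv1$, $\phi\equiv1-\epsilon$ and $p(\vartheta,z)=z$. We may then use $L_\phi=0$, $L_\pi=1$ and $\epsilon_{\rm GNN}=\epsilon$. This gives $r_k=D=0$ and $\bar\epsilon=2H_{\rm eff}\epsilon$. The error is $2h\epsilon$, so (5) is an equality.

Now let action $-1$ also lead to an absorbing state in which every reward is $-1$. The error becomes

$$2\sum_{0\le j<H}\gamma^j\bigl(1-(1-\epsilon)^{j+1}\bigr)=\Lambda\epsilon+O(\epsilon^2),$$

with the second value of $\Lambda$. For $H=H_{\rm eff}=10$ and $\gamma=0.99$, we have $\Lambda\ge110\cdot0.99^9>100$, whereas $\bar\epsilon=20\epsilon$. So [1, Lemma 6] is false for general MDPs, and (G3) can fail even when every residual is zero.

### 4.4. Theorem 3: Uniform Tracking

To remove $r_k$ from the bound, we need a hypothesis ensuring that the coordinator makes progress. The following standard one suffices.

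**Theorem 3 (Uniform Tracking).** In addition to the hypotheses of Theorem 2, let $\Theta$ be closed and convex. Suppose that, for constants $0<\mu\le L$ and $b\ge0$, each $J(\cdot,z_k)$ is $\mu$-strongly concave on $\Theta$, has $L$-Lipschitz gradient, and has maximum at least $J^*-b$. Let $0<\eta_2\le1/L$ and $\rho=\mu\eta_2$. Then for $t_k\le t<t_{k+1}$,

$$\epsilon_{\rm total}(t)\le(1-\rho)^k\epsilon_{\rm total}(t_0)+b+\Bigl(1+\frac1\rho\Bigr)\Lambda L_\pi D.$$

*Proof.* Let $f=J(\cdot,z_k)$, and let $\vartheta_k+v^*$ be its maximizer. The projected step $\vartheta_{k+1}-\vartheta_k$ maximizes

$$q(v)=\langle\nabla f(\vartheta_k),v\rangle-\|v\|^2/(2\eta_2)$$

over $\Theta-\vartheta_k$. This set contains $\rho v^*$, because $\rho\le1$. Using smoothness, then maximality, then strong concavity,

$$\begin{aligned}f(\vartheta_{k+1})-f(\vartheta_k)&\ge q(\vartheta_{k+1}-\vartheta_k)\ge q(\rho v^*)\\&=\rho\Bigl(\langle\nabla f(\vartheta_k),v^*\rangle-\frac\mu2\|v^*\|^2\Bigr)\ge\rho\bigl(f(\vartheta_k+v^*)-f(\vartheta_k)\bigr).\end{aligned}$$

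With $e_k=\epsilon_{\rm total}(t_k)$, the last expression is at least $\rho(e_k-b)$. By (6) and (7), replacing $z_k$ by $z_{k+1}$ costs at most $E=\Lambda L_\pi D$. Hence

$$e_{k+1}\le(1-\rho)e_k+\rho b+E,$$

and by induction $e_k\le(1-\rho)^ke_0+b+E/\rho$. Passing from $t_k$ to $t$ costs at most another $E$. ∎

**Remark 2 (Concavity Does Not Rescue the Original Constant).** In the example of Theorem 1, take $p(\vartheta,z)=1-(\vartheta-z)^2$, which is 2-Lipschitz in each variable. Then $\mu=L=4h$, $b=0$ and $\epsilon_{\rm total}(t_0)=0$. Update (2) becomes $\vartheta_{k+1}=(1-\rho)\vartheta_k+\rho z_k$, and (C3) holds with $\Delta_\pi=2(\rho+100\kappa)$. We have

$$\vartheta_k\ge(1-\rho)^k,\qquad z_k=(1-\kappa)^{100k},\qquad e_k=2h(\vartheta_k-z_k)^2.$$

Choosing $k$ large and then $\eta_2$ small brings $e_k$ arbitrarily close to $2h$. Yet $\bar\epsilon$ does not involve $\eta_2$, and lowering $\eta_3$ to keep the rates ordered only decreases it.

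## 5. Numerical Illustrations

Take the original parameters ($\xi=1$) and the discounted return ($H=\infty$, $h=100$). Formulas (3) and (4), together with $(1-\kappa)^j\le e^{-\kappa j}$, give the following values for the three swarm sizes considered in [1].

| $N$ | Claimed bound (rounded) | Elapsed time | Error at that time | Limiting error |
|---|---|---|---|---|
| 10 | 47.2 | 400 s | $>51$ | 200 |
| 30 | 75.0 | 700 s | $>81$ | 200 |
| 100 | 129.3 | 1400 s | $>130$ | 200 |

For the truncated return ($H=10$), any two returns differ by at most $2h\approx19.1$, so these three bounds hold but carry no information. At $\xi=0.1$ they fall to at most 12.93, and the example violates all three.

## 6. Discussion

### 6.1. Relation to Existing Results

The safety assertion of [1] survives. So does its one-cycle drift estimate under (W), which is the content of (7). The failure lies in passing from that estimate to near-optimality. In our example the weights remain in $[0,1]$ and every contract holds at all times, so monitoring the contracts would not reveal the loss of performance.

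### 6.2. Limitations

Theorem 2 isolates the residual $r_k$ but does not bound it. By Theorem 1, the original hypotheses allow it to approach the full range of the return. Theorem 3 controls the error under strong concavity, which neural policies generally lack. We do not claim that this is the weakest sufficient assumption. Both positive results retain (A8), and Theorem 3 uses exact gradients, as the model of [1] does.

## 7. Conclusions

The Bounded Total Error Theorem of [1] is false for both the discounted and the truncated return. A short argument proves instead that the total error equals the coordinator's optimization residual, up to one cycle of drift and the encoder error. A small bound for all times requires a further hypothesis, and smooth strong concavity provides one.
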